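# INFORMATION THEORETIC BOUNDS ON THE SAMPLING RATE OF $\ell_1$-MINIMIZATION: GAUSSIAN MATRICES ARE NOT OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Gaussian matrix with $(2\mathrm e+o(1))\,k\ln(N/k)$ rows allows $\ell_1$-minimization to recover every $k$-sparse vector in $\mathbb R^N$. This strong threshold of Donoho and Tanner has remained the best known sampling rate for any matrix. We prove that it is not the fundamental limit. Replacing a small fraction of the Gaussian rows by sparse hashing rows lowers the leading constant strictly below $2\mathrm e\approx5.437$, which Gaussian matrices cannot do. We also limit how much any design can gain. Every matrix for which recovery is robust to noise needs a constant of at least $2/(2\ln2-1)\approx5.177$, provided that $k$ exceeds every power of $\ln(N/k)$. This locates the optimal rate of robust recovery to within about five percent. Without any assumption on the matrix, we raise the lower bound on the constant from $0.228$ to $1$.

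**Index Terms**— Compressed sensing, sparse recovery, sampling rate, strong phase transition, neighborly polytopes, upper and lower bound

## 1. INTRODUCTION

Compressed sensing reconstructs a sparse vector $x\in\mathbb R^N$ from $y=\Phi x$, where $\Phi\in\mathbb R^{n\times N}$, by solving [1, 2]
$$\min_z\|z\|_1\quad\text{s.t.}\quad\Phi z=y.\tag{1}$$
The usual guarantee for (1) is the restricted isometry property (RIP). Li, Yan and Gu [3] bounded the RIP constant of a Gaussian matrix from below, with the aim of finding an information-theoretic limit on the sampling rate. See [4] for a continuation and [5] for the exact Gaussian RIP threshold at fixed $k$.

These results concern one ensemble and one sufficient condition. The question behind them is how few rows *any* matrix can have if (1) is to recover all $k$-sparse vectors. Throughout, we write
$$L=\ln(N/k).$$
The answer has order $kL$ [6], but the known upper and lower constants differ by a factor of about 24. In particular, it was not known to us whether Gaussian matrices are optimal, or even close to optimal.

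We show that they are not optimal, already in the leading constant. We also show that they are nearly optimal among all matrices that tolerate noise. The second result iterates the construction of [3] and makes it work for an arbitrary deterministic matrix.

Section 2 gives the background and Section 3 states the results. Sections 4 to 6 contain the proofs. Section 7 compares the constants, and Section 8 concludes.

## 2. BACKGROUND

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_*$ for the nuclear norm. As in [3], $s^k_{\max}(\Phi)$ is the maximum of $\|\Phi v\|$ over $k$-sparse unit vectors $v$.

### 2.1. Uniform and Robust Recovery

Call $\Phi$ *$k$-recovering* if every $k$-sparse $x$ is the unique solution of (1) with $y=\Phi x$. This is equivalent to the null space property [7, Ch. 4]:
$$\|h_S\|_1<\|h_{S^c}\|_1\quad\text{for all }h\in\ker\Phi\setminus\{0\},\ |S|=k.\tag{2}$$
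For $D\ge1$, call $\Phi\ne0$ *$(k,D)$-robust* if
$$\|h_S\|_1\le\|h_{S^c}\|_1+D\sqrt k\,\frac{\|\Phi h\|}{s^k_{\max}(\Phi)}\quad\text{for all }h\in\mathbb R^N,\ |S|\le k.\tag{3}$$

Noise tolerance forces (3). Suppose that for all $k$-sparse $x$ and all $y$, program (1), or its relaxation to $\|\Phi z-y\|\le\|\Phi x-y\|$, returns $\hat x$ with $\|\hat x-x\|\le D\|\Phi x-y\|/s^k_{\max}(\Phi)$. Take $x=h_S$ and $y=-\Phi h_{S^c}$. Then $\|\hat x\|_1\le\|h_{S^c}\|_1$ and $\|h_S\|_1\le\|\hat x\|_1+\sqrt k\|\hat x-x\|$, which gives (3).

### 2.2. Previous Results on the Sampling Rate

**Theorem 1** ([8, 9]). *There is a function $\rho_S$ such that, if $n/N\to\delta\in(0,1)$ and $k/n\to\rho<\rho_S(\delta)$, a Gaussian matrix is $k$-recovering with probability tending to one. As $\delta\to0$, $\rho_S(\delta)\sim1/(2\mathrm e\ln(1/\delta))$.*

**Theorem 2** ([10]). *If $\Phi$ is $2s$-recovering, then $n\ge s\ln(N/4s)/\ln9$.*

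**Remark 1.** The optimal constant in front of $kL$ thus lies between $1/(2\ln 9)$ and $2\mathrm e$. Sparse matrices are known to attain the order $kL$, with larger constants [11]. The *weak* threshold, which concerns one typical signal, is a different quantity. It is known to depend on correlations between the columns [12].

### 2.3. A Bound from Conic Geometry

**Lemma 1.** *Let $K\subset\mathbb R^N$ be a closed convex cone with Euclidean projection $\Pi_K$. Let $G\in\mathbb R^{m\times N}$ and $g\in\mathbb R^N$ be standard Gaussian. For $0<\lambda<1$,*
$$\mathbb P(K\cap\ker G\ne\{0\})\le2\lambda^{m/2}\,\mathbb E\exp\Big(\frac{1-\lambda}2\|\Pi_Kg\|^2\Big).$$

*Proof.* Let $v_j$ be the conic intrinsic volumes of $K$. The Crofton formula [13] bounds the probability by $2\sum_{j>m}v_j$. By the Steiner formula [14], $\|\Pi_Kg\|^2$ is a mixture of $\chi^2_j$ laws with weights $v_j$. The expectation therefore equals $\sum_jv_j\lambda^{-j/2}$. $\square$

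## 3. MAIN RESULTS

A *hashing layer* is a $b\times N$ matrix whose columns are independent and uniform on $\{\pm e_1,\dots,\pm e_b\}$, as in CountSketch [15].

**Theorem 3.** *There are absolute constants $\eta,\varepsilon,c,k_0,L_0>0$ such that the following holds for $k\ge k_0$ and $L\ge L_0$. Let*
$$n=\lceil(2\mathrm e-\eta)\,kL\rceil.$$
*Form $\Phi\in\mathbb R^{n\times N}$ from $d=\lfloor\varepsilon L\rfloor$ independent hashing layers with $b=\lceil k/c\rceil$ rows each, and $n-db$ independent standard Gaussian rows. Then $\Phi$ is $k$-recovering with probability at least $1-\mathrm e^{-\eta kL}$.*

The proof is in Section 4. Theorem 1 is only a sufficient condition, so a comparison with Gaussian matrices also needs the following converse, proved in Section 6.

**Proposition 1.** *Fix $a<2\mathrm e$. If $k,L\to\infty$ and $n\le akL$, then a Gaussian matrix is $k$-recovering with probability tending to zero.*

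**Remark 2.** For every sufficiently small $\delta$, the curve $\rho_S(\delta)$ can therefore be exceeded by a fixed factor. In the language of [6, 8], random projections of the cross-polytope are not the most neighborly centrally symmetric polytopes, even to leading order. The constant $\eta$ is very small, and we claim no practical gain. An analogous effect is known in group testing, where nearly constant column weights beat independent entries [16].

**Theorem 4.** *Let $k,L\to\infty$ with $\ln(DL)=o(\min\{L,\ln k\})$. Then every $(k,D)$-robust matrix has*
$$n\ge\Big(\frac2{2\ln2-1}-o(1)\Big)kL.$$

The proof is in Section 5.

**Remark 3.** A Gaussian matrix with $n=akL$ rows, $a>2\mathrm e$, is $k$-recovering with high probability, by (8) below with $d=0$. It is also $(k,O(\sqrt L))$-robust. Indeed, apply (2) to $h-\Phi^\dagger\Phi h$ and use the standard estimates $\|\Phi^\dagger\|=O(N^{-1/2})$ and $s^k_{\max}(\Phi)=O(\sqrt n)$. So in the range of Theorem 4, no robust design saves more than $4.8\%$ of the Gaussian rows. For $k=N^\theta$ with $0<\theta<1$, this range allows any $D=N^{o(1)}$.

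**Theorem 5.** *If $k\ge2$ and $\Phi$ is $k$-recovering, then*
$$N\le2(k-1)\Big(\frac k{k-1}\Big)^n,\qquad\text{and hence}\qquad n\ge(k-1)\ln\frac N{2(k-1)}.$$

*Proof.* We combine the volume argument of [17, 6] with a standard fact about geodesics in the discrete cube (see [18]). We may assume that $\Phi$ has rank $n$. Let $P$ be the image of the $\ell_1$-ball under $\Phi$. Fix $t\in(1/k,1)$ and set
$$U_y=\{x\in\{\pm1\}^N:y\in t\Phi x+P\}.$$
If $x$ and $x'$ differ in one coordinate, then $(t\Phi x+P)\cap(t\Phi x'+P)$ contains $t\Phi(x+x')/2+(1-t)P$. Integrating over $y$, we find a nonempty $U_y$ that induces a subgraph of the cube with average degree at least $N(1-t)^n$.

Suppose this exceeds $2(k-1)$. Repeatedly deleting vertices of degree below $k$ leaves a nonempty subgraph of minimum degree at least $k$. In it we can walk $k$ steps, flipping a new coordinate each time. The endpoints satisfy $t\Phi(x-x')\in2P$. But $t(x-x')$ is $k$-sparse with $\ell_1$-norm $2tk>2$, so it is not recovered. Hence $N(1-t)^n\le2(k-1)$. Let $t\downarrow1/k$. $\square$

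## 4. PROOF OF THEOREM 3

Put $\lambda=1/\mathrm e$, $\mu=1-\lambda$ and $s=\mu/\lambda=\mathrm e-1$. In Lemma 1, each Gaussian row multiplies the failure probability by $\mathrm e^{-1/2}$. We show that a hashing row does slightly better.

### 4.1. One Hashing Layer

For $f:\mathbb Z\to\mathbb R$ and $z\in\mathbb Z^b$, define
$$W(z)=\ln\Big(\frac1b\sum_i\cosh f(z_i)\Big)\ge0,\qquad\Gamma(z)=\sum_iz_if(z_i)-kW(z).$$

**Lemma 2.** *There are $c,F>0$, $\gamma\in(0,1)$ and $f:\mathbb Z\to[-F,F]$ with the following property. If $k$ is large, $b=\lceil k/c\rceil$, and $z$ is the sum of $k$ columns of a hashing layer, then*
$$\mathbb E\,\mathrm e^{-s\Gamma(z)}\le\mathrm e^{-(1/2+\gamma)b}.$$

*Proof.* For a small $\kappa>0$, let
$$u=1+\kappa/2,\quad c_1=1/\kappa,\quad c_2=c_1/u,\quad c=c_1^\lambda c_2^\mu,\quad\psi(a)=a-c-c\ln(a/c).$$

*Reduction to one row.* The inequality $\ln w\le aw-1-\ln a$ with $a=bc_2/k$ gives
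$$kW(z)\le c_2\sum_i(\cosh f(z_i)-1)+b\psi(c_2)+o(b).$$
Now let the number of summands be Poisson with mean $bc_1$. It equals $k$ with probability $\mathrm e^{-b\psi(c_1)+o(b)}$. The $z_i$ become independent copies of $Z$, the difference of two independent Poisson$(c_1/2)$ variables. Hence, for exactly $k$ summands,
$$\frac1b\ln\mathbb E\,\mathrm e^{-s\Gamma(z)}\le\ln\mathbb E\,\mathrm e^{-s[Zf(Z)-c_2(\cosh f(Z)-1)]}+\psi(c_1)+s\psi(c_2)+o(1).$$
Let $\ell(z)=\max_\theta[\theta z-c_2(\cosh\theta-1)]\ge0$. Take $f(z)$ to be the maximizer for $|z|\le R$ and zero otherwise. By bounded convergence as $R\to\infty$, it suffices to find $\kappa$ with
$$\Psi:=\ln\mathbb E\,\mathrm e^{-s\ell(Z)}+\psi(c_1)+s\psi(c_2)<-\tfrac12.$$

*Expansion in $\kappa$.* By the choice of $c$, the logarithms in the last two terms cancel, and
$$\psi(c_1)+s\psi(c_2)=\frac{\lambda+\mu u^{-1}-u^{-\mu}}{\kappa\lambda}=\frac\mu8\kappa-\frac{\mu(\mu+4)}{48}\kappa^2+O(\kappa^3).\tag{4}$$
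Since $\ell''(z)=(c_2^2+z^2)^{-1/2}$, we have
$$\ell(x/\sqrt\kappa)=ux^2\int_0^1\frac{(1-r)\,dr}{\sqrt{1+r^2\kappa u^2x^2}}=\frac{x^2}2+\kappa\Big(\frac{x^2}4-\frac{x^4}{24}\Big)+\kappa^2\Big(\frac{x^6}{80}-\frac{x^4}{16}\Big)+\cdots.$$
The variable $X=\sqrt\kappa Z$ has characteristic function
$$\exp\frac{\cos(\sqrt\kappa t)-1}\kappa=\mathrm e^{-t^2/2}\Big[1+\frac{\kappa t^4}{24}+\kappa^2\Big(\frac{t^8}{1152}-\frac{t^6}{720}\Big)\Big]+\cdots.$$
For $0\le\kappa\le1$, the third $\kappa$-derivatives of $\mathrm e^{-s\ell(x/\sqrt\kappa)}$ and of this characteristic function are bounded by fixed polynomials in $x$ and $t$ respectively. Each moment of $X$ is bounded uniformly in $\kappa$.

So, with error $O(\kappa^3)$, we may replace $\mathrm e^{-s\ell}$ by its second-order Taylor polynomial in $\kappa$, whose coefficients are Schwartz functions of $x$. By Fourier inversion, again with error $O(\kappa^3)$, we may replace the law of $X$ by the signed density
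$$\varphi(x)\Big[1+\frac{\kappa H_4}{24}+\kappa^2\Big(\frac{H_6}{720}+\frac{H_8}{1152}\Big)\Big].$$
Here $\varphi$ is the standard normal density and $H_j$ are the monic Hermite polynomials. Because $H_4^2=H_8+16H_6+72H_4+96H_2+24$, the logarithm of the bracket, as a power series in $\kappa$, begins
$$\kappa\,\frac{x^4-6x^2+3}{24}+\kappa^2\Big(-\frac{x^6}{80}+\frac{x^4}8-\frac{13x^2}{48}+\frac1{16}\Big).$$
Multiply the two expansions, use $1+s=1/\lambda$, and substitute $x=\sqrt\lambda\,g$ with $g$ standard normal. This gives
$$\mathbb E\,\mathrm e^{-s\ell(Z)}=\sqrt\lambda\;\mathbb E\big[1+\kappa P_1+\kappa^2(P_2+P_1^2/2)\big]+O(\kappa^3),$$
where
$$P_1=\frac{\lambda g^4}{24}-\frac{g^2}4+\frac18=\frac\lambda{24}H_4(g)-\frac\mu4H_2(g)-\frac\mu8,$$
$$P_2=-\frac{\lambda^2g^6}{80}+\frac{(\lambda+\lambda^2)g^4}{16}-\frac{13\lambda g^2}{48}+\frac1{16}.$$
We have $\mathbb EP_1=-\mu/8$, $\operatorname{Var}P_1=\lambda^2/24+\mu^2/8$ and $\mathbb EP_2=(3-4\lambda)/48$. Therefore
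$$\ln\mathbb E\,\mathrm e^{-s\ell(Z)}=-\frac12-\frac\mu8\kappa+\frac{\mu(2+4\mu)}{48}\kappa^2+O(\kappa^3).\tag{5}$$
Adding (4) and (5),
$$\Psi=-\frac12-\frac{(\mathrm e-1)(3-\mathrm e)}{48\,\mathrm e^2}\,\kappa^2+O(\kappa^3).$$
Since $\mathrm e<3$, any sufficiently small $\kappa$ works. $\square$

### 4.2. The Union Bound

Let $\varepsilon=\min\{c,\,1/F,\,\gamma/(cF^2)\}$ and $\eta=\gamma\varepsilon/(8c)$. Write $B$ for the stack of layers and $G$ for the Gaussian part. For large $k$ we have $db\le2kL$, so $G$ has $m=n-db>0$ rows.

Fix $x\in\{0,\pm1\}^N$ with support $S$ of size $k$, and consider the convex cone
$$K_x=\{h\in\ker B:\langle x,h\rangle\ge\|h_{S^c}\|_1\}.$$
If (2) fails, then some $K_x$ meets $\ker G$ nontrivially.

Let $z=Bx$, with layers $z^1,\dots,z^d$, and let $\theta=f(z)$ entrywise. Define
$$t=\Big(2L+2\sum_rW(z^r)\Big)^{1/2},\qquad\xi=B^{\mathrm T}\theta/t.$$
Both $\theta$ and $t$ depend only on the columns $B_S$, and $|\xi_j|\le dF/t\le t$. Every $h\in K_x$ satisfies
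$$\langle g,h\rangle\le\langle g-\xi,h\rangle+t\big(\langle x,h\rangle-\|h_{S^c}\|_1\big).$$
Maximizing over $\|h\|\le1$ gives
$$\|\Pi_{K_x}g\|^2\le\sum_{j\in S}(g_j-\xi_j+tx_j)^2+\sum_{j\notin S}(|g_j-\xi_j|-t)_+^2.$$

*Coordinates outside $S$.* For $a\ge0$,
$$\mathbb E\,\mathrm e^{\mu(g_j-a)_+^2/2}-1\le\int_0^\infty\mathrm e^{\mu v^2/2}\varphi(v+a)\,dv\le\frac{\mathrm e^{-a^2/2}}{2\sqrt\lambda}.$$
Apply this with $a=t\pm\xi_j$. Then average over column $j$ of $B$, using $\mathbb E[\cosh(t\xi_j)\mid B_S]=\exp\sum_rW(z^r)$. We obtain
$$\mathbb E\big[\mathrm e^{\mu(|g_j-\xi_j|-t)_+^2/2}\,\big|\,B_S\big]\le1+\sqrt{\mathrm e}\;\mathrm e^{-t^2/2}\,\mathbb E[\cosh(t\xi_j)\mid B_S]=1+\sqrt{\mathrm e}\,k/N.\tag{6}$$

*Coordinates in $S$.* Here $\mathbb E\,\mathrm e^{\mu(g_j+a)^2/2}=\sqrt{\mathrm e}\;\mathrm e^{sa^2/2}$, and
$$\frac s2\sum_{j\in S}(tx_j-\xi_j)^2=skL-s\sum_r\Gamma(z^r)+\frac s2\sum_{j\in S}\xi_j^2.\tag{7}$$
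The last term is at most $skd^2F^2/(4L)\le\gamma db/2$, by the choice of $\varepsilon$.

Given $B_S$, the contributions of the $N$ coordinates are independent. Apply Lemma 1 conditionally on $B$, then (6) and (7), and then Lemma 2 to each layer. There are at most $(2\mathrm e)^k\mathrm e^{kL}$ choices of $x$, and $\ln(2\mathrm e)+\frac12+\sqrt{\mathrm e}<4$. Hence
$$\mathbb P(\Phi\text{ is not }k\text{-recovering})\le2\exp\Big(-\frac n2+\mathrm ekL+4k-\frac{\gamma db}2\Big).\tag{8}$$
For large $L$ we have $\gamma db/2\ge2\eta kL$, and the right side is at most $\mathrm e^{-\eta kL}$. $\square$

## 5. PROOF OF THEOREM 4

The test vector of [3] consists of one column and the $k-1$ columns most correlated with it. We instead choose each new column according to its correlation with the running sum, as in the incremental method of [19]. The use of an algorithm to obtain a bound for all instances also appears in [20]. Since $\Phi$ is not random, we sample the columns from weights that evolve as in stochastic localization [21].

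Suppose that $n\le2kL/\tau$ along a subsequence, for a fixed $\tau>2\ln2-1$. Append zero rows so that $n=\lfloor2kL/\tau\rfloor$, and scale so that $s^k_{\max}(\Phi)=1$. Fix a small $\varepsilon\in(0,1/20)$. Notation in this section is independent of Section 4.

Write $X\lesssim Y$ if $X\le(DL)^CY$ with $C$ depending only on $\varepsilon$ and $\tau$. Call a quantity *negligible* if it is eventually below every power of $1/(DL)$, uniformly in all indices. By hypothesis, $\mathrm e^{-aL}$ and $k^{-a}$ are negligible for each fixed $a>0$. Put $\zeta=\mathrm e^{-\varepsilon L}+1/k$, and note that $k\le n\lesssim k$.

### 5.1. Whitening the Columns

We first remove outliers, following [22]. Let $\phi_i$ be the columns of $\Phi$, let $\beta=kD^2L^2$, and set
$$Q_T=|T|^{-1}\sum_{i\in T}\phi_i\phi_i^{\mathrm T}+\beta^{-1}I.$$
For $|T|\ge k$, averaging over $k$-subsets gives $\beta^{-1}I\preceq Q_T\preceq(2/k)I$.

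Start from $T=\{1,\dots,N\}$. While $|T|>k$, delete any $i$ with $\phi_i^{\mathrm T}Q_T^{-1}\phi_i>(1+\varepsilon)n$. Each deletion lowers $\ln\det(|T|Q_T)$ by at least $(1+\varepsilon)n/|T|$. The final set therefore satisfies
$$(1+\varepsilon)\big(\ln(N/|T|)-1\big)\le\ln(N/|T|)+\ln(2\beta/k).$$
Thus $N/|T|\lesssim1$. In particular $|T|>k$, so no deletable index remains.

Put $Q=Q_T$. Let $b_i$, $i\in\mathcal I$, be the $2|T|$ vectors $\pm Q^{-1/2}\phi_j$ with $j\in T$, and let $q$ be the uniform distribution on $\mathcal I$. For $p\in\mathbb R^{\mathcal I}$, write $Bp=\sum_ip_ib_i$ and $C(p)=\sum_ip_ib_ib_i^{\mathrm T}$. Then
$$\|b_i\|^2\le(1+\varepsilon)n,\quad q_i\lesssim\mathrm e^{-L}/k,\quad Bq=0,\quad C_0:=C(q)=I-\beta^{-1}Q^{-1}\preceq I.$$
Also $s^k_{\max}(B)^2\le2\beta\lesssim k$. So for any $u$, the $k$ largest values of $\langle b_i,u\rangle^2$ have sum $\lesssim k\|u\|^2$, and each remaining value is $\lesssim\|u\|^2$.

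Call $p\ge0$ *spread* if $\|p\|_1\le4$ and $\|p\|_\infty\le4\mathrm e^{-\varepsilon L}/k$. Splitting off the $k$ largest terms shows that spread vectors satisfy
$$\|C(p)\|\lesssim1,\qquad\|Bp\|\lesssim1,\qquad\sum_ip_i\langle b_i,u\rangle^4\lesssim\zeta k\|u\|^4.\tag{9}$$

### 5.2. Step Sizes

Let $\alpha=2(1-10\varepsilon)L/n$ and $\vartheta(y)=(1+y)/(\varepsilon+y)$. Starting from $y_0=0$, define for $1\le t\le k$
$$x_t=\alpha\vartheta(y_{t-1}),\qquad\rho_t=(1+x_t^2/\alpha)^{-1/2},\qquad y_t=\rho_t\big((1+x_t)y_{t-1}+x_t\big).$$
Then $x_t=O(1/k)$. Up to $O(\alpha^2)$ per step, $y_t$ is the Euler scheme with step $\alpha$ for
$$y'=\vartheta(y)(1+y)-\tfrac12y\,\vartheta(y)^2\ \ge\ \frac{(1+y)^2}{2(\varepsilon+y)}.$$
The solution reaches $1+\varepsilon$ by time $\int_0^{1+\varepsilon}2(\varepsilon+y)(1+y)^{-2}dy$, which tends to $2\ln2-1$ as $\varepsilon\to0$. The available time is $k\alpha\to(1-10\varepsilon)\tau$. For small $\varepsilon$ we therefore have, eventually,
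$$y_k\ge1+\varepsilon.\tag{10}$$
Put $\omega_{s,t}=x_s\rho_s\rho_{s+1}\cdots\rho_t=O(1/k)$. Since $\rho_t^2(\alpha+x_t^2)=\alpha$, induction gives
$$\sum_{s\le t}\omega_{s,t}^2\le\alpha.\tag{11}$$

### 5.3. Choosing the Columns

**Lemma 3.** *There are random indices $j_1,\dots,j_k\in\mathcal I$ and spread probability vectors $\pi_0,\dots,\pi_k$ with the following properties. Each $\pi_t$ is a function of $j_1,\dots,j_t$, and $j_{t+1}$ has conditional law $\pi_t$. With*
$$d_s=B\pi_{s-1}-b_{j_s},\qquad u_t=\sum_{s\le t}\omega_{s,t}d_s,$$
*the quantity $\mathbb E\|B\pi_t-C_0u_t\|$ is negligible.*

*Proof.* Let $\mathbb E_s$ denote expectation given $j_1,\dots,j_s$. Set $\pi_0=q$, and suppose that spread $\pi_0,\dots,\pi_{t-1}$ have been defined. For $s\le t$, write $\omega_s=\omega_{s,t}$ and
$$\Delta_{s,i}=\omega_s\langle b_i,d_s\rangle,\qquad\nu_{s,i}=\omega_s^2\big|b_i^{\mathrm T}(C(\pi_{s-1})-C_0)b_i\big|+\mathbb E_{s-1}\Delta_{s,i}^4.$$
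The $d_s$ are martingale differences with conditional covariance $\Sigma_s\preceq C(\pi_{s-1})$. By (9), $\|\Sigma_s\|\lesssim1$ and $\mathbb E_{s-1}\Delta_{s,i}^4\lesssim\zeta/k$.

Define weights $p_0=q,p_1,\dots,p_t$ as follows. Index $i$ is *active* at step $s$ if
$$p_{s-1,i}\le\mathrm e^{-\varepsilon L}/k,\qquad\sum_{r\le s}\nu_{r,i}\le1,\qquad\|p_{s-1}\|_1\le2.\tag{12}$$
This event is determined by $j_1,\dots,j_{s-1}$. Active weights are updated by
$$p_{s,i}=p_{s-1,i}(1+\Delta_{s,i})\,\mathbf 1\{|\Delta_{s,i}|\le\varepsilon\}.$$
Inactive weights do not change, so an inactive index stays inactive. Set $\pi_t=p_t/\|p_t\|_1$ if $\|p_t\|_1\ge1/2$, and $\pi_t=q$ otherwise. All these vectors are spread by construction.

Let $\bar p_{s-1}$ be the restriction of $p_{s-1}$ to the indices active at step $s$. With entrywise products,
$$p_s=q+\sum_{r\le s}\bar p_{r-1}\Delta_r-c_s,\tag{13}$$
where $c_s$ collects the terms removed by the indicator. Steps 1 to 3 below use only that the earlier $\pi_s$ are spread, so their bounds do not accumulate with $t$.

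*Step 1: removed terms.* At one step, any $k$ of the numbers $\Delta_{s,i}^2$ have sum at most $2\beta\omega_s^2\|d_s\|^2\lesssim1$. Hence $|\Delta_{s,i}|\lesssim1$, and only $\lesssim1$ indices have $|\Delta_{s,i}|>\varepsilon$. A removed weight remains zero. So $c_s$ has $\lesssim k$ nonzero entries, each of size $\lesssim\mathrm e^{-\varepsilon L}/k$. It follows that $\|c_s\|_1$, $\|Bc_s\|$ and $\|C(c_s)\|_*/n$ are negligible.

*Step 2: total mass.* Summing the entries of (13) gives a martingale with increments $\omega_r\langle B\bar p_{r-1},d_r\rangle$. Its variance is $\lesssim1/k$. By Doob's inequality and Step 1, $\mathbb E\max_s|\,\|p_s\|_1-1|$ is negligible. By (9), so are $\mathbb E\|\pi_t-p_t\|_1$ and $\mathbb E\|B(\pi_t-p_t)\|$.

*Step 3: covariance.* Apply Cauchy–Schwarz in $i'$, and then (9):
$$\mathbb E_{r-1}\|C(\bar p_{r-1}\Delta_r)\|_{\mathrm F}^2=\omega_r^2\sum_{i,i'}\bar p_{r-1,i}\,\bar p_{r-1,i'}\langle b_{i'},\Sigma_rb_i\rangle\langle b_{i'},b_i\rangle^2\lesssim\omega_r^2\sqrt{\zeta k}\,n^{3/2}.$$
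The sum over $r$ is $\lesssim\sqrt\zeta\,n$. Use orthogonality of martingale increments, the bound $\|\cdot\|_*\le\sqrt n\|\cdot\|_{\mathrm F}$, and Steps 1 and 2. Uniformly in $s\le t\le k$,
$$\mathbb E\|C(p_s)-C_0\|_*/n\quad\text{and}\quad\mathbb E\|C(\pi_t)-C_0\|_*/n\quad\text{are negligible.}\tag{14}$$

*Step 4: inactive mass.* We claim that $\mathbb E\|p_{s-1}-\bar p_{s-1}\|_1$ is negligible. Inactive weights are unchanged until time $t$, so we bound the $p_t$-mass that violates each condition in (12). Step 2 handles the third condition.

For all real $z$,
$$(1+z)\mathbf 1\{|z|\le\varepsilon\}\le1+z+z^4,$$
$$|1+z|^{1+\varepsilon}\mathbf 1\{|z|\le\varepsilon\}\le1+(1+\varepsilon)z+\tfrac12\varepsilon(1+3\varepsilon)z^2+z^4.$$
So an active step multiplies $p_{s-1,i}$, in conditional mean, by at most $\exp(\nu_{s,i})$. It multiplies $p_{s-1,i}^{1+\varepsilon}$ by at most $\exp\big(\frac12\varepsilon(1+5\varepsilon)n\omega_s^2+\nu_{s,i}\big)$. Dividing by these factors gives supermartingales, and the $\nu_{s,i}$ of the active steps sum to at most $1$. With (11), we obtain
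$$\mathbb E_{s-1}p_{t,i}\le\mathrm e\,p_{s-1,i},\qquad\mathbb Ep_{t,i}^{1+\varepsilon}\le q_i^{1+\varepsilon}\,\mathrm e^{1+\varepsilon(1-5\varepsilon)L}.$$
The expected mass violating the first condition is therefore at most
$$(k\mathrm e^{\varepsilon L})^\varepsilon\sum_i\mathbb Ep_{t,i}^{1+\varepsilon}\lesssim\mathrm e^{-4\varepsilon^2L}.$$
For the second condition, note that $\sum_ip_i|b_i^{\mathrm T}Mb_i|\le\|C(p)\|\,\|M\|_*$ for symmetric $M$ and $p\ge0$. The expected violating mass is at most
$$\sum_{s,i}\mathbb E[p_{t,i}\nu_{s,i}]\le\mathrm e\sum_{s,i}\mathbb E[p_{s-1,i}\nu_{s,i}]\lesssim\sum_s\omega_s^2\,\mathbb E\|C(\pi_{s-1})-C_0\|_*+\zeta.$$
This is negligible by (11) and (14), which proves the claim.

*Step 5: mean.* Put $M_s=C(\bar p_{s-1})-C_0$. By (13),
$$Bp_t+Bc_t-C_0u_t=\sum_s\omega_sM_sd_s.$$
Since $\|M_s\|,\|\Sigma_s\|\lesssim1$, the second moment of the right side is $\lesssim\sum_s\omega_s^2\,\mathbb E\|M_s\|_*$. This is negligible by (11), (14) and Step 4. Steps 1 and 2 let us replace $Bp_t+Bc_t$ by $B\pi_t$. $\square$

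### 5.4. A Vector That Violates (3)

Define $v_0=0$ and $v_t=\rho_t((1+x_t)v_{t-1}+x_te_{j_t})\in\mathbb R^{\mathcal I}$, so that $\|v_t\|_1=y_t$. Put $r_t=B\pi_t-u_t$. From $u_t=\rho_t(u_{t-1}+x_td_t)$ we get
$$u_t+Bv_t=\rho_t\big((1+x_t)(u_{t-1}+Bv_{t-1})+x_tr_{t-1}\big).$$
Hence $B(v_k+\pi_k)$ equals $r_k$ plus a combination of $r_0,\dots,r_{k-1}$ with deterministic coefficients of size $O(1/k)$. Moreover,
$$Q^{1/2}r_t=Q^{1/2}(B\pi_t-C_0u_t)-\beta^{-1}Q^{-1/2}u_t.$$
We have $\|Q^{1/2}\|\le\sqrt{2/k}$, $\|\beta^{-1}Q^{-1/2}\|\le1/(\sqrt kDL)$ and $\mathbb E\|u_t\|^2\le(1+\varepsilon)n\alpha\le2L$. Lemma 3 now gives $D\sqrt k\,\mathbb E\|Q^{1/2}r_t\|=o(1)$, uniformly in $t$.

Turn $v_k$ and $\pi_k$ into $h',h''\in\mathbb R^N$ by subtracting the weights of the two signed copies of each column. For $h=h'+h''$ we have $\Phi h=Q^{1/2}B(v_k+\pi_k)$, and so
$$D\sqrt k\,\mathbb E\|\Phi h\|=o(1).$$
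The support $S$ of $h'$ has at most $k$ elements, and $\|h''\|_1\le1$. Each $j_t$ contributes weight $O(1/k)$ to $v_k$ and repeats an earlier column with probability at most $8\mathrm e^{-\varepsilon L}$. Hence $\mathbb E\|h'\|_1\ge y_k-o(1)$. By (10),
$$\mathbb E\big[\|h_S\|_1-\|h_{S^c}\|_1\big]\ge\mathbb E\big[\|h'\|_1-\|h''\|_1\big]\ge\varepsilon-o(1).$$
This contradicts (3). $\square$

## 6. PROOF OF PROPOSITION 1

Extra rows only help recovery, so let $A$ be standard Gaussian with $n=\lfloor akL\rfloor$ rows.

*A flat sparse vector with a short image.* Take $k$ disjoint blocks of $M=\lfloor N/2k\rfloor$ columns. Let $\mathcal X$ consist of the 0/1 vectors with exactly one 1 in each block and none elsewhere. Let $Y$ count the $x\in\mathcal X$ with $\|Ax\|^2\le kn/\mathrm e$. Cramér's theorem gives $\mathbb EY=M^k\mathrm e^{-n/(2\mathrm e)+o(n)}$.

Suppose $\langle x,x'\rangle=qk$, and put $w=(1-q)/(1+q)$ and $t=(\mathrm e-1)/(1+q)$. By Chernoff's bound, both vectors are counted with probability at most
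$$\frac{\mathrm e^{tn/\mathrm e}}{[(1+t(1+q))(1+t(1-q))]^{n/2}}=\exp\Big(-\frac n2\Big[\frac{1+w}{\mathrm e}+\ln(1-w+w\mathrm e)-w\Big]\Big).$$
The function $r\mapsto\ln(1-w+w\mathrm e^r)$ has second derivative at least $w(1-w)\mathrm e^{-r}$ on $[0,1]$. Integrating twice gives $\ln(1-w+w\mathrm e)-w\ge w(1-w)/\mathrm e$. Since $2w-w^2\ge2w/(1+w)=1-q$, the probability is at most $\mathrm e^{-(2-q)n/(2\mathrm e)}$.

Eventually $k\ln M\ge n/(2\mathrm e)$. The fraction of pairs with overlap $qk$ is then at most $2^kM^{-qk}\le2^k\mathrm e^{-qn/(2\mathrm e)}$. Thus $\mathbb EY^2\le\mathrm e^{o(n)}(\mathbb EY)^2$, and $\mathbb P(Y>0)\ge\mathrm e^{-o(n)}$. The function $\min_{x\in\mathcal X}\|Ax\|/\sqrt k$ is 1-Lipschitz in $A$. By Gaussian concentration, with probability tending to one, some $x\in\mathcal X$ has
$$\|Ax\|^2\le(1+o(1))\,kn/\mathrm e.$$

*A competitor.* Choose $x$ using only the blocks, and let $u=Ax/\|Ax\|$. At least $N/2$ columns lie outside the blocks and are independent of $u$. Fix $\theta\in(a/(2\mathrm e),1)$. Let $T$ index those outside columns whose inner product with $u$ lies in $[\sqrt{2\theta L},\sqrt{2\theta L}+1]$. Then $|T|/n\to\infty$ in probability.

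The components of these columns orthogonal to $u$ form an independent $(n-1)\times|T|$ Gaussian matrix. Let $z$ be the projection of $\mathbf 1_T$ onto its kernel. Then $\mathbb E\|z-\mathbf 1_T\|^2\le n$, so $\|z-\mathbf 1_T\|_1=o(|T|)$ in probability. Hence $Az$ is a multiple of $u$ with coefficient at least $(1-o(1))\sqrt{2\theta L}\,\|z\|_1$. A multiple $z'$ of $z$ therefore satisfies $Az'=Ax$ and
$$\|z'\|_1\le(1+o(1))\,k\sqrt{a/(2\mathrm e\theta)}<k=\|x\|_1.$$
So $x$ is not recovered. $\square$

## 7. NUMERICAL COMPARISON

The table lists the constants in front of $k\ln(N/k)$.

| Statement | Previous bound | This paper |
|---|---|---|
| Necessary for every matrix | $0.228$ [10] | $1$ (Theorem 5) |
| Necessary for every robust matrix | $0.228$ [10] | $5.177$ (Theorem 4) |
| Sufficient for some matrix | $2\mathrm e\approx5.437$ [8, 9] | $2\mathrm e-\eta$ (Theorem 3) |

## 8. CONCLUSION

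The Donoho–Tanner strong threshold is the limit of Gaussian matrices, but it is not the limit of $\ell_1$-minimization. When recovery must tolerate noise, no matrix improves on it by as much as five percent in the range of Theorem 4. The exact optimal constants remain open, both with and without noise. We also do not know whether a robust matrix can go below $2\mathrm e$, since we have not shown that the matrices of Theorem 3 are robust.
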